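\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\EE}{\mathbb E}
\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\ev}{\operatorname{ev}}\newcommand{\rk}{\operatorname{rk}}
\newcommand{\LL}{\mathbb L}\newcommand{\FF}{\mathcal F}\newcommand{\cY}{\mathcal Y}\newcommand{\cQ}{\mathcal Q}

\title{Moment classes in information cohomology:\\ sharp bounds on supports and on the number of laws}
\author{Claude}
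\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazovskiy, Kazantsev and Stasenko proved that the formal classes of $m$-th moments of self-information of $n$ finite random variables inject into information cohomology when all laws are allowed. We determine how far the family of laws can be reduced. Let $m,n\ge2$, let each variable take at least two values, and put $\rho=\min(m,n)$. On the laws with at most $r+1$ atoms, injectivity holds if and only if $r\ge\rho$. For $1\le r<\rho$ the kernel is spanned by the classes of the monomials of Boolean rank greater than $r$, and $\binom{m-2}{r-1}$ independent classes appear in the intermediate degree $r$. On the laws supported in a fixed set, injectivity holds if and only if some point of the set has a neighbour in it in every coordinate. On the complement of a Hamming code, continuous functions of marginals produce relations that local moments do not. Finally, for $\rho\ge3$ every nonzero formal class is detected on $2^\rho$ positive laws, and by a differential operator of order $\rho$; neither number can be lowered.
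\end{abstract}

\section{Introduction}\label{sec:intro}

The information cohomology of Baudot--Bennequin and Vigneaux \cite{BB,V} takes its coefficients in functions on a family of probability laws, and the choice of the family is part of the data. Throughout, $n\ge2$, the variables $X_1,\dots,X_n$ take values in finite sets $\cY_i$ with $|\cY_i|\ge2$, $\cY=\prod_i\cY_i$, and $S$ is the Boolean structure of these variables. A homogeneous polynomial $g$ of degree $m$ in symbols $\lambda_T$, $\varnothing\ne T\subseteq[n]$, defines the moment
\[
\ev(g)(P)=\EE_P\,g\big((-\log P_T(X_T))_T\big).
\]
Call a function $f$ of the law \emph{local} on a set $\cQ$ of laws if there are functions $\varphi_i,\psi_i$, with no regularity required, such that
\begin{equation}\label{eq:dec}
f(P)=\sum_{i\in[n]}\ \sum_{a:\,P_i(a)>0}P_i(a)\,\varphi_i\big(P|_{X_i=a}\big)+\sum_{i\in[n]}\psi_i\big(P_{[n]\setminus i}\big)\qquad(P\in\cQ).
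\end{equation}
The polynomials of degree $m$ form a module $\LL^{(m)}$ over $S$. Lazovskiy, Kazantsev and Stasenko \cite[Theorem~1.1, Corollary~1.2]{LKS} showed that $\ev$ embeds its cohomology into the cohomology with coefficients in measurable functions of all laws. In degree $n$ they showed that $\ev(g)$ is local on the positive laws only if $g$ lies in the space $R_m$ of formally local polynomials \eqref{eq:Rm}. Their proof uses laws with at least $2^n$ atoms and differential operators of orders $m$ and $m+1$, and it gives no explicit bound on the number of laws involved. We ask how much of this is necessary.

Let $K$ be a simplicial complex on $\cY$, regarded as the family of allowed supports, and let $\FF_K$ be the module of Borel functions of the allowed laws. The complex $K_r$ of all sets with at most $r+1$ points gives the laws with at most $r+1$ atoms. To describe what these laws detect, put $\lambda_\varnothing=0$ and use the variables
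\begin{equation}\label{eq:mu}
\mu_D=\sum_{U\subseteq D}(-1)^{|U|+1}\lambda_{U\cup([n]\setminus D)},\qquad\varnothing\ne D\subseteq[n].
\end{equation}
They are formal versions of the cells of the information diagram of Hu and Yeung \cite{Hu,Y}. A multiset $\chi=\{D_1,\dots,D_m\}$ of nonempty sets gives the monomial $\mu^\chi=\prod_t\mu_{D_t}$. The \emph{Boolean rank} $\rk\chi$ is the least size of a family of sets such that every $D_t$ is a union of some of them. The monomials of rank greater than $r$ span a submodule $J_r\subseteq\LL^{(m)}$ (\S\ref{ssec:rank}).

\begin{Theorem}[laws with few atoms]\label{thm:A}
Let $m\ge2$ and $r\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The kernel of $\ev:\LL^{(m)}\to\FF_{K_r}$ is $J_r$.
\item The map $H^k(S,\LL^{(m)}/J_r)\to H^k(S,\FF_{K_r})$ is injective for every $k\ge0$. The moment $\ev(g)$ is local on the laws with at most $r+1$ atoms if and only if $g\in R_m+J_r$.
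\item For $k<n$, the space $H^k(S,\LL^{(m)}/J_r)$ has dimension $\binom{m-2}{r-1}$ if $k=r$, and is zero otherwise.
\end{enumerate}
\end{Theorem}

Following \cite{LKS}, call a multiset of subsets of $[n]$ \emph{essential} if its union is $[n]$ and its intersection is empty.

\begin{Corollary}\label{cor:A}
Let $m\ge2$ and $r\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The map $H^n(S,\LL^{(m)})\to H^n(S,\FF_{K_r})$ is injective if and only if $r\ge\min(m,n)$.
\item Let $\chi$ be essential, with nonempty members. Then $\ev(\mu^\chi)$ fails to be local on the laws with at most $r+1$ atoms if and only if $r\ge\rk\chi$. Deciding this from $(n,\chi,r)$ is NP-complete.
\item If $2\le r<n$, then $H^r(S,\FF_{K_r})$ is infinite-dimensional.
\end{enumerate}
\end{Corollary}

Thus below the threshold some classes are lost in degree $n$, while others appear in degree $r$. The next result treats other restrictions on the support. A \emph{star} is a set $\{c,c^1,\dots,c^n\}\subseteq\cY$ in which $c^i$ differs from $c$ exactly in the $i$-th coordinate. For $n=2$ a star consists of three cells of a $2\times2$ table, the configuration behind the computation of $H^1$ in \cite{V}.

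\begin{Theorem}[supports]\label{thm:B}
Let $K$ be a nonempty simplicial complex on $\cY$.
\begin{enumerate}[label=(\alph*)]
\item If a star belongs to $K$, then $H^k(S,\LL^{(m)})\to H^k(S,\FF_K)$ is injective for all $k\ge0$ and $m\ge1$.
\item Otherwise this map is not injective for $k=n$ and any $m\ge n$. If moreover $K$ consists of all nonempty subsets of one set $\Omega$, then it is not injective for $k=n$ and any $m\ge2$.
\end{enumerate}
\end{Theorem}

A single support with $n+1$ points therefore suffices. On the other hand, the support can contain almost all outcomes, and the moments can be linearly independent on it, without being sufficient.

\begin{Corollary}\label{cor:B}
Let $\cY=\{0,1\}^n$ with $n=2^s-1$, let $2\le m<n$, and let $\Omega$ be the complement of the Hamming code, so that $2^n/(n+1)$ outcomes are forbidden. On the laws supported in $\Omega$, no nonzero $g$ of degree $m$ has $\ev(g)=0$. On these laws the moment $\EE_P(-\log P(X_{[n]}))^m$ is a sum of continuous functions of $(n-1)$-variable marginals, but it is not of the form $\ev(g)$ with $g\in R_m$. Forbidding fewer outcomes never destroys injectivity in cohomology.
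\end{Corollary}

The last result concerns positive laws and counts how many of them are needed.

\begin{Theorem}[number of laws and differential order]\label{thm:C}
Let $m\ge2$ and $\rho=\min(m,n)$. Put $d=\rho$, except that $d=3$ if $\rho=2$ and some alphabet is binary.
\begin{enumerate}[label=(\alph*)]
\item Let $g$ have degree $m$ and $g\notin R_m$. Every nonempty open set of positive laws contains a set of at most $2^d$ laws on which $\ev(g)$ is not local. Some linear differential operator of order at most $d$ on the positive laws annihilates all smooth local functions, but not $\ev(g)$.
\item There is $g_0\notin R_m$ of degree $m$ such that $\ev(g_0)$ is local on every set of fewer than $2^\rho$ laws. Every linear differential operator of order less than $\rho$ that annihilates all smooth local functions annihilates $\ev(g_0)$.
\end{enumerate}
\end{Theorem}

The bounds coincide unless $\rho=2$ and some alphabet is binary. In that case we only locate the number of laws between $4$ and $8$, and the order between $2$ and $3$. We do not claim that few atoms and few laws can be had simultaneously, and the groups $H^k(S,\FF_K)$ themselves are not computed. All statements remain true, with the same proofs, for arbitrary instead of Borel coefficients. The main theorem of \cite{LKS} is the case $K=K_r$, $r\ge|\cY|-1$, of Theorem~\ref{thm:B}(a), and it is not used below.

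\paragraph{Idea of the proof.} From \cite{LKS} we take the passage to unnormalized laws, the use of finite differences, and the algebraic independence of logarithms of linear forms. Instead of evaluating derivatives at a product law, we read off coefficients of products of logarithms. For Theorems~\ref{thm:A} and~\ref{thm:B}, each $X_i$ is realized in two ways on an auxiliary sample space. An alternating sum over the $2^n$ choices removes the marginal terms of \eqref{eq:dec}, and an alternating sum over subsets of the sample space removes the conditional terms. What remains is a linear condition on $g$, and a homology computation shows that these conditions are complete. The lower bounds come from explicit products of conditional self-informations.

\paragraph{Organization.} Section~\ref{sec:facts} fixes the notation, and Section~\ref{sec:fun} derives the linear conditions. Section~\ref{sec:formal} computes the formal cohomology in bounded rank. Theorems~\ref{thm:A} and~\ref{thm:B} and their corollaries are proved in Section~\ref{sec:inj}, and Theorem~\ref{thm:C} in Section~\ref{sec:finite}. Section~\ref{sec:open} contains open questions.

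\section{Notation and the facts used}\label{sec:facts}

We assume $0,1\in\cY_i$. For $c\in\cY$ put $[c]_T=\{c'\in\cY:c'_T=c_T\}$, and for a vector $x$ put $x(B)=\sum_{c\in B}x_c$. A module $G$ over $S$ assigns to each $y\subseteq[n]$ a real vector space $G(y)$ with commuting idempotents $b_i$, $i\in y$. It also has functorial maps $\iota:G(y')\to G(y)$, $y'\subseteq y$, commuting with the $b_i$, $i\in y'$. The modules $\LL^{(m)}$, Proposition~\ref{prop:red} and Lemma~\ref{lem:ess} come from a separate work of the authors of \cite{LKS}, as reported in \cite[\S2]{LKS}. We include short proofs.

\subsection{The formal modules}
Let $V_y$ have the basis $\lambda_T$, $\varnothing\ne T\subseteq y$, and put $V=V_{[n]}$. Then $\LL^{(m)}(y)=\Sym^mV_y$, where $b_i$ acts by the substitution $\lambda_T\mapsto\lambda_{T\cup i}-\lambda_i$ and $\iota$ is the inclusion. Put
\begin{equation}\label{eq:Rm}
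R_m=\sum_ib_i\Sym^mV+\sum_i\Sym^mV_{[n]\setminus i}.
\end{equation}
For $g\in\Sym^mV$, let $\tilde g$ be the polynomial in independent variables $L_T$, $T\subseteq[n]$, obtained by substituting $\lambda_T=L_\varnothing-L_T$. A monomial $L_{T_1}\cdots L_{T_m}$ is called essential if $\{T_1,\dots,T_m\}$ is.

\begin{Lemma}[{cf.\ \cite[Proposition~2.4]{LKS}}]\label{lem:ess}
For $m\ge2$, one has $g\in R_m$ if and only if no essential monomial occurs in $\tilde g$.
\end{Lemma}
\begin{proof}
Let $U_1,\dots,U_{2n}$ be the rings $\R[L_T:i\in T]$ and $\R[L_T:i\notin T]$, $i\in[n]$. Their sum is spanned by the nonessential monomials. Put $\theta=\sum_T\partial/\partial L_T$. Then $\theta\tilde g=0$, and the $2n$ summands of \eqref{eq:Rm} correspond to the degree $m$ parts of $\ker\theta\cap U_j$. It suffices to prove, by induction on $j$, that $\ker\theta\cap\sum_{l\le j}U_l=\sum_{l\le j}(\ker\theta\cap U_l)$ in degree $m$.

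Let $\theta(u+u')=0$ with $u\in\sum_{l<j}U_l$ and $u'\in U_j$. All these spaces are spanned by monomials, so $\theta u\in\sum_{l<j}(U_l\cap U_j)$. Each $U_l\cap U_j$ is a polynomial ring in some of the variables, and $\theta$ maps its degree $m$ part onto its degree $m-1$ part. If there are no variables, this uses $m\ge2$. Hence $\theta u=\theta w$ for some $w\in\sum_{l<j}(U_l\cap U_j)$ of degree $m$. Writing $u+u'=(u-w)+(u'+w)$ completes the step.
\end{proof}

\subsection{Cohomology}
Put $\tilde e_A=\prod_{a\in A}(1-b_a)$ and $\varepsilon(i,A)=(-1)^{|\{a\in A:\,a<i\}|}$.

\begin{Proposition}[{\cite[Propositions~2.1, 2.2]{LKS}}]\label{prop:red}
Naturally in $G$, the groups $H^k(S,G)=\operatorname{Ext}^k(\R_S,G)$ are the cohomology of the complex
\[
\bigoplus_{|A|=k}\tilde e_AG(A),\qquad(\delta f)_A=\sum_{a\in A}\varepsilon(a,A)\,\tilde e_A\,\iota f_{A\setminus a}.
\]
In particular, $H^n(S,G)$ is the quotient of $G([n])$ by $\sum_ib_iG([n])+\sum_i\iota G([n]\setminus i)$.
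\end{Proposition}
\begin{proof}
The exact functor $G\mapsto\tilde e_AG(A)$ is represented by the module whose value is $\tilde e_A\R[b_i:i\in y]$ for $y\supseteq A$ and $0$ for other $y$. At each $y$ these modules form the tensor product of the complexes $\R(1-b_i)\to\R[b_i]$, $i\in y$. So they form a projective resolution of the constant module $\R_S$. The last statement follows from $\ker\tilde e_{[n]}=\sum_ib_iG([n])$.
\end{proof}

\subsection{Boolean rank}\label{ssec:rank}
Multisets may now have empty members, and the empty set counts as the empty union. For $\chi=\{D_t\}$ write $\chi\setminus I=\{D_t\setminus I\}$ and $\chi+I=\{D_t\cup I\}$. If $\chi$ consists of $m$ subsets of $[n]$, then $\rk(\chi\setminus I)\le\rk\chi\le\min(m,n)$.

\begin{Lemma}\label{lem:star}
Let the point $*$ lie in no member of $\chi$. Then $\rk(\chi+*)$ equals $\rk\chi$ if $\chi$ has no empty member, and $\rk\chi+1$ otherwise.
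\end{Lemma}
\begin{proof}
In the first case, adding $*$ to all generators, or deleting it from all of them, converts generating families into each other. In the second case $\{*\}$ must be a generator of $\chi+*$, and the other generators, with $*$ deleted, generate $\chi$. Conversely, $\{*\}$ together with generators of $\chi$ generates $\chi+*$.
\end{proof}

We regard $V_y^*$ as the space of set functions on $y$ that vanish at $\varnothing$. Let $\kappa_D(T)$ be $1$ if $T\cap D\ne\varnothing$ and $0$ otherwise. Define $\mu_D\in V_y$ by \eqref{eq:mu} with $y$ in place of $[n]$. Then $\mu_D(\kappa_C)=0$ for $C\not\subseteq D$, and $\mu_D(\kappa_C)=\sum_{U\subseteq D\setminus C}(-1)^{|U|}$ for $C\subseteq D$. So the $\mu_D$ and the $\kappa_D$, $\varnothing\ne D\subseteq y$, are dual bases. For $g\in\Sym^mV_y$ and $\chi=\{D_1,\dots,D_m\}$ define the iterated directional derivative
\[
g[\chi]=\partial_{\kappa_{D_1}}\cdots\partial_{\kappa_{D_m}}g\in\R,
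\]
and extend it linearly to formal sums of multisets. It is $0$ if $\chi$ has an empty member. Otherwise it is a positive multiple of the coefficient of $\mu^\chi$ in $g$. The transpose of $\iota$ sends $\kappa_D$ to $\kappa_{D\cap y'}$. The transpose of $b_i$ sends $\kappa_D$ to $0$ if $i\in D$ and fixes it otherwise. Therefore
\begin{equation}\label{eq:rules}
(\iota g)[\chi]=g[\chi\setminus(y\setminus y')],\qquad
(b_ig)[\chi]=\begin{cases}0,&i\in\bigcup\chi,\\ g[\chi],&i\notin\bigcup\chi.\end{cases}
\end{equation}
It follows that the spaces $J_r(y)=\{g:\ g[\chi]=0\text{ whenever }\rk\chi\le r\}$ form a submodule of $\LL^{(m)}$. It is zero for $r\ge\min(m,n)$. We also write $J_r$ for $J_r([n])$.

\subsection{Logarithms of linear forms}
\begin{Lemma}[{cf.\ \cite[Lemma~4.4]{LKS}}]\label{lem:log}
Let $\ell_1,\dots,\ell_k$ be pairwise non-proportional real linear forms, positive on a nonempty open set $U$. If a polynomial $p$ satisfies $p(x,\log\ell_1(x),\dots,\log\ell_k(x))=0$ on $U$, then $p=0$.
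\end{Lemma}
\begin{proof}
Continue the identity analytically in the complement of the complex hyperplanes $\ell_j=0$. A loop around a generic point of one hyperplane adds $2\pi\sqrt{-1}$ to the corresponding logarithm and fixes the others. So for $x\in U$ the polynomial $p(x,\cdot)$ vanishes on a translate of $(2\pi\sqrt{-1}\,\Z)^k$, and hence identically.
\end{proof}

\section{Modules of functions on restricted laws}\label{sec:fun}

\begin{Definition}
Let $K$ be a nonempty family of nonempty subsets of $\cY$, closed under passing to nonempty subsets. Let $\Pi_K(y)$ be the set of laws on $\prod_{i\in y}\cY_i$ whose support is the projection of a member of $K$, and put $\Pi_K=\Pi_K([n])$. The space $\FF_K(y)$ consists of the Borel functions on $\Pi_K(y)$, with
\[
(\iota\psi)(P)=\psi(P_{y'}),\qquad(b_i\varphi)(P)=\sum_{a:\,P_i(a)>0}P_i(a)\,\varphi(P|_{X_i=a}).
\]
\end{Definition}
The sets $\Pi_K(y)$ are stable under marginals and conditioning, so $\FF_K$ is a module, as in \cite{V}. The map $\ev:\LL^{(m)}\to\FF_K$ is a morphism by the chain rule for self-informations \cite[Lemmas~3.2, 3.4]{LKS}. In particular, $\ev(g)$ is local on all laws when $g\in R_m$.

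We extend a function $f$ of the law to nonnegative vectors by $\hat f(x)=x(\cY)f(x/x(\cY))$ and $\hat f(0)=0$. For $f=\ev(g)$ the extension is
\begin{equation}\label{eq:G}
G_g(x)=\sum_{c:\,x_c>0}x_c\,g\big((\log x(\cY)-\log x([c]_T))_T\big).
\end{equation}
If $\pi_i$ denotes summation over the $i$-th coordinate, then \eqref{eq:dec} becomes
\begin{equation}\label{eq:hom}
\hat f(x)=\sum_{i,a}\hat\varphi_i\big(x1_{\{c_i=a\}}\big)+\sum_i\hat\psi_i(\pi_ix)
\end{equation}
for all nonnegative multiples $x$ of laws in $\cQ$.

\subsection{Extracting coefficients}
Let $F_1,\dots,F_m$ be finite sets with a common point $o$, and put $E=\bigcup_tF_t$. The \emph{type} of a map $\xi=(\xi_1,\dots,\xi_n):E\to\cY$ is
\[
\chi(\xi)=\{D_1,\dots,D_m\},\qquad D_t=\{i:\ \xi_i\text{ is not constant on }F_t\}.
\]
Given two maps $\xi,\xi'$ and $I\subseteq[n]$, let $\xi^I$ have the components $\xi'_i$ for $i\in I$ and $\xi_i$ for $i\notin I$.

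\begin{Lemma}\label{lem:key}
Let $g\in\Sym^mV$.
\begin{enumerate}[label=(\alph*)]
\item If $\xi(E)\in K$ and $\ev(g)=0$ on $\Pi_K$, then $g[\chi(\xi)]=0$.
\item Suppose that no $\xi_i$ or $\xi_i'$ is constant and that $\xi^I(E)\in K$ for all $I$. If $\ev(g)$ is local on $\Pi_K$, then $\sum_{I}(-1)^{|I|}g[\chi(\xi^I)]=0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Step 1: a functional.} Consider the functions on $(0,\infty)^E$ of the form
\[
h(x)=\sum_{e\in E}x_e\,p_e\big((\log x(B))_B\big),
\]
where each $p_e$ is a homogeneous polynomial of degree $m$ in variables $Z_B$, $\varnothing\ne B\subseteq E$. By Lemma~\ref{lem:log}, $h$ determines the $p_e$. So we may define a linear functional by
\[
\tau(h)=\theta_1\cdots\theta_m\,p_o\in\R,\qquad\theta_t=\sum_{B\supseteq F_t}\frac{\partial}{\partial Z_B}.
\]
For $E'\subseteq E$ put $h_{\xi,E'}(x)=G_g(\xi_*(x1_{E'}))$, where $\xi_*$ is the pushforward. By \eqref{eq:G} this function has the form above, with $p_e=0$ for $e\notin E'$ and
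\[
p_e=g\big((Z_{E'}-Z_{E'\cap\xi^{-1}[\xi(e)]_T})_T\big)\qquad(e\in E').
\]
If $E'\ne E$, then some $F_t$ is not contained in $E'$, and $\theta_tp_o=0$. For $E'=E$, note that $\theta_t(Z_E-Z_{\xi^{-1}[\xi(o)]_T})=\kappa_{D_t}(T)$, because $o\in F_t$. The chain rule gives
\begin{equation}\label{eq:tau}
\tau(h_{\xi,E})=g[\chi(\xi)],\qquad\tau(h_{\xi,E'})=0\quad(E'\ne E).
\end{equation}
This proves (a).

\emph{Step 2: cancellation.} In the situation of (b), consider
\[
h=\sum_{I\subseteq[n]}\ \sum_{E'\subseteq E}(-1)^{|I|+|E\setminus E'|}\,h_{\xi^I,E'}
\]
and substitute \eqref{eq:hom}. The term with $\hat\psi_i$ does not depend on whether $i\in I$, so it cancels in the sum over $I$. For fixed $I,i,a$, the term with $\hat\varphi_i$ depends on $E'$ only through its intersection with $(\xi_i^I)^{-1}(a)$. This fibre is a proper subset of $E$, so the term cancels in the sum over $E'$. Thus $h=0$, and \eqref{eq:tau} gives (b).
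\end{proof}

The sum over $E'$ is a deviation in the sense of Eilenberg and Mac Lane \cite{EM}. Down and Mediano \cite{DM} use such sums over sets of outcomes to decompose the entropy.

\subsection{Two realizations}
For a multiset $\chi$ with union $[n]$ put
\[
\Box\chi=\sum_{I\subseteq[n]}(-1)^{|I|}(\chi+I).
\]
From now on $*$ is a point outside $[n]$.

\begin{Proposition}\label{prop:box}
Let $g\in\Sym^mV$ with $\ev(g)$ local on $\Pi_K$, and let $\chi=\{D_1,\dots,D_m\}$ have union $[n]$. Then $g[\Box\chi]=0$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $K=K_r$ and $\rk(\chi+*)\le r$;
\item a star belongs to $K$.
\end{enumerate}
\end{Proposition}
\begin{proof}
In both cases we construct $\xi,\xi'$ with $\xi^I(E)\in K$ and $\chi(\xi^I)=\chi+I$ for all $I$. Since $\bigcup\chi=[n]$, no component is then constant, and Lemma~\ref{lem:key}(b) applies. All maps send $o$ to $0=(0,\dots,0)$.

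(a) Let $C_1,\dots,C_s$, $s\le r$, be a smallest generating family of $\chi+*$. Put
\[
F_t=\{o\}\cup\{j\in[s]:C_j\subseteq D_t\cup\{*\}\}.
\]
Then $F_t\ne\{o\}$ and $E=\{o\}\cup[s]$, so $|E|\le r+1$. For $j\in[s]$ let $\xi_i(j)$ be $1$ if $i\in C_j$ and $0$ otherwise, and let $\xi_i'(j)=1$. Then $\xi_i$ is nonconstant on $F_t$ exactly when $i\in D_t$, and $\xi_i'$ is nonconstant on every $F_t$.

(b) After renaming letters, the star consists of $0$ and the $n$ unit vectors. Put $F_t=\{o\}\cup(\{t\}\times[n])$. Let $\xi_i(t,j)=1$ if $j=i$ and $i\in D_t$, and let $\xi'_i(t,j)=1$ if $j=i$. All other values are $0$. Then $\xi^I(t,j)$ is either $0$ or the $j$-th unit vector, and $\chi(\xi^I)=\chi+I$.
\end{proof}

\begin{Proposition}\label{prop:ker}
The kernel of $\ev:\LL^{(m)}\to\FF_{K_r}$ is $J_r$.
\end{Proposition}
\begin{proof}
The argument is the same for every $y$, so take $y=[n]$. Let $\ev(g)=0$, and let $\chi$ have nonempty members and rank at most $r$. By Lemma~\ref{lem:star}, $\rk(\chi+*)\le r$. The construction in Proposition~\ref{prop:box}(a), which does not need $\bigcup\chi=[n]$, gives a map of type $\chi$ on at most $r+1$ points. So $g[\chi]=0$ by Lemma~\ref{lem:key}(a), and $g\in J_r$.

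Conversely, let $P$ have atoms $c,c^1,\dots,c^s$ with $s\le r$, and let $C_j$ be the set of coordinates in which $c^j$ differs from $c$. The set function $\imath(T)=-\log P([c]_T)$ depends only on which $C_j$ meet $T$. So it is a linear combination of the products
\[
\prod_{j\in U}(1-\kappa_{C_j})=1-\kappa_{C_U},\qquad C_U=\bigcup_{j\in U}C_j,\quad U\subseteq[s].
\]
Since $\imath(\varnothing)=0$, it is a combination of the $\kappa_{C_U}$. Hence $\mu_D(\imath)=0$ unless $D$ is a union of some of the $C_j$. Every monomial of rank greater than $r$ therefore vanishes at $\imath$, for each atom $c$.
\end{proof}

\section{The formal cohomology in bounded rank}\label{sec:formal}

Let $W_m$ be the vector space whose basis consists of all multisets of $m$ subsets of $[n]$. Give $\chi$ the degree $|A|$, where $A=\bigcup\chi$, and put
\[
\partial\chi=\sum_{a\in A}\varepsilon(a,A)\,(\chi\setminus a).
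\]
This is a chain complex. Adjoining an empty member is an injective chain map $j:W_{m-1}\to W_m$. Since deletion does not increase the rank, we have the following complexes:
\begin{itemize}
\item $W_{m,r}\subseteq W_m$ is spanned by the $\chi$ with $\rk\chi\le r$;
\item $N_{m,r}\subseteq W_{m,r}$ is spanned by the $\chi$ with $\rk(\chi+*)\le r$;
\item $M_{m,r}$ is the quotient of $W_{m,r}$ by the multisets with an empty member.
\end{itemize}
By \eqref{eq:rules}, the complex of Proposition~\ref{prop:red} for $\LL^{(m)}/J_r$ is dual to $M_{m,r}$. Thus
\begin{equation}\label{eq:dual}
H^k(S,\LL^{(m)}/J_r)=H_k(M_{m,r})^*.
\end{equation}
In particular, $g\in R_m+J_r$ if and only if $g[z]=0$ for every $n$-cycle $z$ of $M_{m,r}$. For $r\ge1$, Lemma~\ref{lem:star} and the definitions give exact sequences
\begin{gather}
0\to W_{m-1,r-1}\xrightarrow{\ j\ }N_{m,r}\to M_{m,r}\to0,\label{eq:s1}\\
0\to W_{m-1,r}\xrightarrow{\ j\ }W_{m,r}\to M_{m,r}\to0.\label{eq:s2}
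\end{gather}
The inclusions map the first sequence to the second.

\begin{Lemma}\label{lem:N}
For $m,r\ge1$ one has $H_k(N_{m,r})=0$ for $k<n$. Every $n$-cycle of $N_{m,r}$ is a linear combination of elements $\Box\chi$ with $\bigcup\chi=[n]$ and $\rk(\chi+*)\le r$.
\end{Lemma}
\begin{proof}
Define operators $\sigma_i,p_i$ on $W_m$ as follows, with $A=\bigcup\chi$. If $i\notin A$, put $\sigma_i\chi=\varepsilon(i,A)(\chi+i)$ and $p_i\chi=\chi$. If $i\in A$, put $\sigma_i\chi=0$ and $p_i\chi=\chi+i$. Then
\begin{equation}\label{eq:htpy}
\partial\sigma_i+\sigma_i\partial=p_i.
\end{equation}
Indeed, for $i\notin A$ the terms $(\chi\setminus a)+i$, $a\in A$, occur twice with opposite signs, and $\chi$ remains. For $i\in A$ the only term is $(\chi\setminus i)+i=\chi+i$.

These operators preserve $N_{m,r}$. To see this, note that $(\chi+i)+*=((\chi+*)\setminus i)+i$. The multiset $(\chi+*)\setminus i$ has no empty member, so adding $i$ does not change its rank, by Lemma~\ref{lem:star}.

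By \eqref{eq:htpy}, $\prod_i(1-p_i)$ induces the identity on the homology of $N_{m,r}$. The $p_i$ commute, so this product sends $\chi$ to $0$ if $\bigcup\chi\ne[n]$, and to $\Box\chi$ otherwise. Both statements follow, since there are no boundaries in degree $n$.
\end{proof}

We say that a chain is \emph{on $[r]$} if it involves only subsets of $[r]$.

\begin{Proposition}\label{prop:M}
Let $m\ge2$ and $r\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $H_k(M_{m,r})=0$ for $k<n$, $k\ne r$. If $r<n$, then $H_r(M_{m,r})$ has dimension $\binom{m-2}{r-1}$ and is spanned by cycles on $[r]$.
\item If $r\ne n$, then every $n$-cycle of $M_{m,r}$ is a linear combination of the images of the $\Box\chi$ with $\bigcup\chi=[n]$ and $\rk(\chi+*)\le r$.
\end{enumerate}
\end{Proposition}
\begin{proof}
We use induction on $r$, together with the following statement.
\begin{quote}
$(\dagger_r)$\quad For all $m\ge1$, $H_k(W_{m,r})=0$ for $k<n$, $k\ne r$. If $r<n$, then $H_r(W_{m,r})$ has dimension $\binom{m-1}{r}$ and is spanned by cycles on $[r]$.
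\end{quote}
The complex $W_{m,0}$ is a line in degree $0$, so $(\dagger_0)$ holds. Assume $(\dagger_{r-1})$.

\emph{Step 1: the complex $M_{m,r}$.} By \eqref{eq:s1} and Lemma~\ref{lem:N}, the connecting map
\[
H_k(M_{m,r})\to H_{k-1}(W_{m-1,r-1})
\]
is an isomorphism for $k<n$. This gives the dimensions in (a). Let $r<n$, and let $z$ be an $(r-1)$-cycle of $W_{m-1,r-1}$ on $[r-1]$. By \eqref{eq:htpy}, $\partial\sigma_rjz=jz$. So the image of $\sigma_rjz$ in $M_{m,r}$ is a cycle on $[r]$ whose class corresponds to that of $z$. This proves (a).

If $r\ne n$, then $H_{n-1}(W_{m-1,r-1})=0$, so $H_n(N_{m,r})\to H_n(M_{m,r})$ is surjective. Lemma~\ref{lem:N} gives (b).

\emph{Step 2: proof of $(\dagger_r)$.} We use induction on $m$. For $m=1$ we have $W_{1,r}=N_{1,r}$, and Lemma~\ref{lem:N} applies. For $m\ge2$, the vanishing follows from \eqref{eq:s2} and (a). For $r<n$ we claim that
\[
0\to H_r(W_{m-1,r})\to H_r(W_{m,r})\to H_r(M_{m,r})\to0
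\]
is exact. The connecting map $H_{r+1}(M_{m,r})\to H_r(W_{m-1,r})$ factors through $H_r(W_{m-1,r-1})=0$, which gives exactness on the left. For $z$ as in Step~1, the chain $\sigma_rjz-j\sigma_rz$ is a cycle on $[r]$, and so belongs to $W_{m,r}$. It lifts the cycle constructed there. This proves exactness on the right, and also that cycles on $[r]$ span $H_r(W_{m,r})$. The dimension is $\binom{m-2}{r}+\binom{m-2}{r-1}=\binom{m-1}{r}$.
\end{proof}

For $r\ge n$, part (a) is the case $m\ge2$ of the concentration theorem quoted in \cite[Theorem~2.3]{LKS}. For $m=1$, the complex $M_{1,r}$ is the chain complex of a simplex, shifted by one, so $H^k(S,\LL^{(1)})=0$ for $k\ne1$.

\section{Injectivity and its failure}\label{sec:inj}

\subsection{The top degree and degree one}
\begin{Proposition}\label{prop:top}
Let $m\ge2$ and $g\in\Sym^mV$, and let $\ev(g)$ be local on $\Pi_K$. If a star belongs to $K$, then $g\in R_m$. If $K=K_r$, then $g\in R_m+J_r$.
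\end{Proposition}
\begin{proof}
In the first case, Propositions~\ref{prop:box}(b) and~\ref{prop:M}(b) show that $g$ vanishes on all $n$-cycles of $M_{m,n+1}$. Since $J_{n+1}=0$, \eqref{eq:dual} gives $g\in R_m$. This also settles $K=K_r$ for $r\ge n$, since a star has $n+1$ points. For $r<n$, Propositions~\ref{prop:box}(a) and~\ref{prop:M}(b) show that $g$ vanishes on all $n$-cycles of $M_{m,r}$, and \eqref{eq:dual} applies again.
\end{proof}

\begin{Lemma}\label{lem:one}
Suppose that each coordinate is nonconstant on some member of $K$. Let $m\ge1$, and let $(f_i)$ be a nonzero family with $f_i\in\LL^{(m)}(\{i\})$. Then $(\ev f_i)$ is not a coboundary for $\FF_K$.
\end{Lemma}
\begin{proof}
The $0$-cochains are constants, and $1-b_i$ annihilates constants. So the only coboundary in degree one is $0$. On the other hand, $f_i$ is a multiple of $\lambda_i^m$, and $\ev(\lambda_i^m)$ is positive when $X_i$ is not deterministic.
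\end{proof}

\subsection{All degrees}
\begin{proof}[Proof of Theorem~\ref{thm:A}]
Part (a) is Proposition~\ref{prop:ker}, and (c) follows from \eqref{eq:dual} and Proposition~\ref{prop:M}(a). The moments of elements of $R_m+J_r$ are local on $\Pi_{K_r}$, and the converse is Proposition~\ref{prop:top}. By Proposition~\ref{prop:red}, this proves (b) for $k=n$.

By (c), only $k=r<n$ remains. For $r=1$ use Lemma~\ref{lem:one}. Let $r\ge2$, and let $f=(f_A)$ be an $r$-cocycle of $\LL^{(m)}/J_r$ with $\ev f=\delta u$. Since $J_r([r])=0$, the component $f_{[r]}$ lies in $\Sym^mV_{[r]}$. The equality $\ev f_{[r]}=(\delta u)_{[r]}$ shows that its moment is local for the $r$ variables $X_1,\dots,X_r$, on their laws with at most $r+1$ atoms. These include the laws on a star of $\cY_1\times\dots\times\cY_r$.

Apply Proposition~\ref{prop:top} and \eqref{eq:dual} with $r$ in place of $n$. They show that $f_{[r]}$ vanishes on all $r$-cycles on $[r]$. Such cycles span $H_r(M_{m,r})$ by Proposition~\ref{prop:M}(a). So the class of $f$ is zero.
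\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:A}]
(b) If $r<\rk\chi$, then $\ev(\mu^\chi)=0$ on $\Pi_{K_r}$. Let $r\ge\rk\chi$. Since $\chi$ is essential, $\chi+I\ne\chi$ for $I\ne\varnothing$, so $\mu^\chi[\Box\chi]=\mu^\chi[\chi]>0$. By Lemma~\ref{lem:star} and Proposition~\ref{prop:box}(a), $\ev(\mu^\chi)$ is not local on $\Pi_{K_r}$. In particular, $\mu^\chi\notin R_m$.

Deciding whether a given family of sets has Boolean rank at most a given $r$ is the set basis problem, which is NP-complete by Stockmeyer \cite{St}. It reduces to the essential case: discard empty members and unused points, and adjoin a new point with its singleton as a new member. If the family had a nonempty member, the result is essential, and its rank is larger by exactly one.

(a) Put $\rho=\min(m,n)$. If $r\ge\rho$, then $J_r=0$ and Theorem~\ref{thm:A}(b) applies. If $r<\rho$, partition $[n]$ into $\rho$ nonempty blocks, and repeat one block to obtain a multiset $\chi$ of size $m$. It is essential of rank $\rho$, so $\mu^\chi\in J_r\setminus R_m$.

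(c) By Theorem~\ref{thm:A}, the dimension is at least $\binom{m-2}{r-1}$ for every $m\ge2$.
\end{proof}

\begin{Remark}[an intermediate class]
For $r=2$, $m=3$ and $n\ge3$, the line in degree two is spanned by the class of
\[
f_{ij}=\lambda_i(\lambda_{ij}-\lambda_i)^2-\lambda_j(\lambda_{ij}-\lambda_j)^2.
\]
To check this, note that $(\delta f)_{ijk}=(1-b_i)f_{jk}+(1-b_j)f_{ki}+(1-b_k)f_{ij}$ is alternating. At an atom of a law with at most three atoms, the self-informations have the form $\alpha\kappa_C+\beta\kappa_{C'}+\gamma\kappa_{C\cup C'}$. The expression vanishes there if an index lies outside $C\cup C'$, or if two indices have the same membership in $C$ and $C'$. Otherwise we may take $i\in C\setminus C'$, $j\in C'\setminus C$ and $k\in C\cap C'$. The conditioned terms then vanish, and
\[
f_{jk}=(\beta+\gamma)\alpha^2,\qquad f_{ki}=-(\alpha+\gamma)\beta^2,\qquad f_{ij}=(\alpha+\gamma)\beta^2-(\beta+\gamma)\alpha^2
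\]
add up to $0$. So $f$ is a cocycle modulo $J_2$. Its class is nonzero, since it takes the value $2$ on the cycle $\{12,2,2\}-\{12,12,2\}$ of $M_{3,2}$.
\end{Remark}

\subsection{Supports without a star}
\begin{proof}[Proof of Theorem~\ref{thm:B}]
(a) By Section~\ref{sec:formal}, the source is zero unless $k=n$ and $m\ge2$, or $k=m=1$. These cases follow from Proposition~\ref{prop:top} and Lemma~\ref{lem:one}.

(b) Let $\Omega\in K$. Since $\Omega$ contains no star, each $c\in\Omega$ has an index $i(c)$ with $\Omega\cap[c]_{[n]\setminus i(c)}=\{c\}$. For every law supported in $\Omega$,
\begin{equation}\label{eq:nostar}
P(c)=P_{[n]\setminus i(c)}\big(c_{[n]\setminus i(c)}\big).
\end{equation}
So $\mu_{\{i(c)\}}=\lambda_{[n]}-\lambda_{[n]\setminus i(c)}$ vanishes at the self-informations of an atom $c$. For $m\ge n$, the monomial $\mu_{\{1\}}^{m-n}\prod_i\mu_{\{i\}}$ therefore has zero moment on $\Pi_K$. It is not in $R_m$, by Corollary~\ref{cor:A}(b).

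Now let $K$ consist of all nonempty subsets of $\Omega$, and let $m\ge2$. By \eqref{eq:nostar}, $\ev(\lambda_{[n]}^m)(P)=\sum_i\psi_i(P_{[n]\setminus i})$ on $\Pi_K$, where
\[
\psi_i(P')=\sum_{c\in\Omega:\ i(c)=i}P'(c_{[n]\setminus i})\big(-\log P'(c_{[n]\setminus i})\big)^m
\]
and terms of probability zero are omitted. These functions are continuous. But $\lambda_{[n]}^m\notin R_m$ by Lemma~\ref{lem:ess}, because $(L_\varnothing-L_{[n]})^m$ contains the essential monomial $L_\varnothing^{m-1}L_{[n]}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
The balls of radius one around the words of the Hamming code partition $\{0,1\}^n$ \cite{Ha}. So every point of $\Omega$ is adjacent to a codeword, and $\Omega$ contains no star. The preceding proof gives the decomposition by continuous functions of marginals.

Suppose that $\ev(g)=0$ on the laws supported in $\Omega$, and let $\chi=\{D_1,\dots,D_m\}$. Consider the $m+1$ conditions $c\in\Omega$ and $c+1_{D_t}\in\Omega$, with addition modulo $2$. Each excludes a fraction $1/(n+1)$ of the points $c$. Since $m<n$, some $c$ satisfies all of them. Take $F_t=\{o,t\}$, $\xi(o)=c$ and $\xi(t)=c+1_{D_t}$. Lemma~\ref{lem:key}(a) gives $g[\chi]=0$, so $g=0$. As $\lambda_{[n]}^m\notin R_m$, its moment is not the moment of an element of $R_m$.

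Finally, each outcome lies in $n+1$ of the $2^n$ stars. Forbidding fewer than $2^n/(n+1)$ outcomes leaves a star, and Theorem~\ref{thm:B}(a) applies.
\end{proof}

\section{Finite sets of laws}\label{sec:finite}

Alternating sums over the vertices of a parallelepiped are a standard obstruction to interpolation by ridge functions; see \cite{BP}. Here each edge has to cancel many terms of \eqref{eq:hom} at once. We choose the edges of tensor form, as the operators in \cite[\S4.4]{LKS} are, but adapt them to a single monomial of $\tilde g$.

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:C}(a)]
\emph{Step 1: a short essential list.} By Lemma~\ref{lem:ess}, $\tilde g$ contains an essential monomial $L_{T_1}\cdots L_{T_m}$ with a coefficient $\alpha\ne0$. Choose a minimal essential submultiset of $\{T_1,\dots,T_m\}$, of size $d_0$. By minimality, each member has an index $i$ at which it differs from all the other members. If $d_0\ge3$, the same index cannot serve two members. Hence $d_0\le\max(2,n)=n$, and so $d_0\le\rho\le d$. Repeating members, we obtain an essential list $T'_1,\dots,T'_d$ taken from the $T_s$. Put $B_s=[0]_{T_s}$ and $B'_t=[0]_{T'_t}$.

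\emph{Step 2: the directions.} Write $e_a$ for the basis vectors of $\R^{\cY_i}$. For each $i$ choose $t(i),t'(i)\in[d]$ with $i\in T'_{t(i)}$ and $i\notin T'_{t'(i)}$. If $d\ge3$, put
\[
v_{t(i),i}=e_0-e_1,\qquad v_{t'(i),i}=e_1,\qquad v_{t,i}=e_0\ \text{ for all other }t.
\]
If $d=2$, every alphabet has a third letter $2$, and we put $v_{t(i),i}=e_0-e_2$ and $v_{t'(i),i}=e_1$. Let $v_t=\bigotimes_iv_{t,i}\in\R^{\cY}$. These vectors have three properties.
\begin{enumerate}[label=(\roman*)]
\item For each $i$, $\pi_iv_{t(i)}=0$.
\item For each $i$ and $a$, some $v_t$ vanishes on $\{c_i=a\}$, because the supports of $v_{1,i},\dots,v_{d,i}$ have no common letter.
\item For each $t$, $v_t(B'_t)=1$. Indeed, $v_{t,i}$ has the value $1$ at $0$ if $i\in T'_t$, and has total sum $1$ if $i\notin T'_t$.
\end{enumerate}
For a function $h$ on positive vectors put
\[
(\Delta h)(x,\eta)=\sum_{I\subseteq[d]}(-1)^{d-|I|}\,h\Big(x+\sum_{t\in I}\eta_tv_t\Big),
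\]
on the open set of $(x,\eta)$ where all arguments are positive. By (i) and (ii), each term on the right of \eqref{eq:hom} is invariant under translation along some $v_t$. So $(\Delta\hat f)(x,\eta)=0$ whenever $f$ is local on the normalizations of these $2^d$ arguments.

\emph{Step 3: a surviving coefficient.} By \eqref{eq:G}, $\Delta G_g$ is a polynomial in $x$, $\eta$ and the logarithms of the linear forms
\[
x(B)+\sum_{t\in I}\eta_tv_t(B),\qquad B=[c]_T,\quad I\subseteq[d].
\]
Distinct forms of this kind are non-proportional, since their coefficients in $x$ are $0$ or $1$ and are not all zero. We compute the coefficient of $\prod_{s=1}^m\log x(B_s)$.

If $t\in I$, then by (iii) the form $x(B'_t)$ does not occur in the term indexed by $I$. So only $I=\varnothing$ contributes. Since all alphabets have at least two letters, $[c]_T=B_s$ holds exactly when $T=T_s$ and $c\in B_s$. The coefficient is therefore $(-1)^d\alpha\,x(\bigcap_sB_s)$, a nonzero linear form.

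By Lemma~\ref{lem:log}, $\Delta G_g$ does not vanish identically on any nonempty open set. Choose $(x,\eta)$ with $(\Delta G_g)(x,\eta)\ne0$ and with all $2^d$ normalized arguments in the prescribed open set. Then $\ev(g)$ is not local on these laws.

\emph{Step 4: the operator.} Send $f$ to the restriction of $\partial_{v_1}\cdots\partial_{v_d}\hat f$ to the positive laws. This is a linear differential operator of order at most $d$. It annihilates a smooth local $f$, because $\Delta\hat f=0$. If it annihilated $\ev(g)$, then $\partial_{v_1}\cdots\partial_{v_d}G_g$ would vanish on all positive vectors, by homogeneity. Integration would give $\Delta G_g=0$, contrary to Step~3.
\end{proof}

\subsection{The lower bound}
We use the following standard fact.

\begin{Lemma}\label{lem:grid}
Let $Z\subset\R^\rho$ have fewer than $2^\rho$ points. Every function on $Z$ is a sum of $\rho$ functions, the $t$-th of which does not depend on the $t$-th coordinate.
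\end{Lemma}
\begin{proof}
By duality, it suffices to show the following: a nonzero finitely supported function on $\R^\rho$ whose sums along all lines parallel to the axes vanish has at least $2^\rho$ points in its support. Such a function is nonzero on at least two hyperplanes on which the last coordinate is constant. Its restriction to each of them has the same property in dimension $\rho-1$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(b)]
Partition $[n]$ into nonempty blocks $D_1,\dots,D_\rho$, choose $m_t\ge1$ with $\sum_tm_t=m$, and put
\[
g_0=\prod_{t=1}^\rho\big(\lambda_{[n]}-\lambda_{[n]\setminus D_t}\big)^{m_t}.
\]
The essential monomial $\prod_tL_{[n]\setminus D_t}^{m_t}$ has coefficient $1$ in $\tilde g_0$, so $g_0\notin R_m$. For $P(c)>0$ put $u_t(c,P)=\log\big(P([c]_{[n]\setminus D_t})/P(c)\big)$. Then
\[
\ev(g_0)(P)=\sum_{c:\,P(c)>0}P(c)\prod_tu_t(c,P)^{m_t}.
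\]
If $i\in D_t$ and $s\ne t$, conditioning on $X_i=c_i$ does not change $u_s(c,P)$. So for fixed $c$ and any function $h$ of $\rho-1$ variables, the function
\begin{equation}\label{eq:omit}
\varphi(P)=P(c)\,h\big((u_s(c,P))_{s\ne t}\big),
\end{equation}
taken to be $0$ when $P(c)=0$, satisfies $b_i\varphi=\varphi$. It is therefore local on all laws.

Let $|\cQ|<2^\rho$. For each $c$, apply Lemma~\ref{lem:grid} to the function $\prod_tu_t^{m_t}$ on the set
\[
\{(u_t(c,P))_t:\ P\in\cQ,\ P(c)>0\}.
\]
Multiplying by $P(c)$ and summing over $c$ expresses $\ev(g_0)$ on $\cQ$ as a sum of functions \eqref{eq:omit}. So $\ev(g_0)$ is local on $\cQ$.

Finally, fix a positive law $P^0$. The function
\[
\sum_cP(c)\prod_{t=1}^\rho\big(u_t(c,P)^{m_t}-u_t(c,P^0)^{m_t}\big)
\]
vanishes to order at least $\rho$ at $P^0$. Expanding the product shows that it differs from $\ev(g_0)$ by a sum of functions \eqref{eq:omit} that are smooth on the positive laws. Hence an operator of order less than $\rho$ that annihilates smooth local functions annihilates $\ev(g_0)$ at $P^0$. Since $P^0$ was arbitrary, the proof is complete.
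\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}[leftmargin=2em]
\item For fixed $2\le m<n$, which complexes $K$ give injectivity in degree $n$? Corollary~\ref{cor:A} and Theorem~\ref{thm:B} settle the complexes $K_r$ and the simplices.
\item If $\min(m,n)=2$ and some alphabet is binary, what is the exact number of laws needed in Theorem~\ref{thm:C}?
\item How many laws are needed to detect a nonzero formal class if each of them has at most $\min(m,n)+1$ atoms?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BB} P.~Baudot and D.~Bennequin, The homological nature of entropy, \emph{Entropy} 17 (2015), 3253--3318.
\bibitem{BP} D.~Braess and A.~Pinkus, Interpolation by ridge functions, \emph{J. Approx. Theory} 73 (1993), 218--236.
\bibitem{DM} K.~J.~A.~Down and P.~A.~M.~Mediano, A logarithmic decomposition for information, arXiv:2305.07554.
\bibitem{EM} S.~Eilenberg and S.~Mac Lane, On the groups $H(\Pi,n)$, II: Methods of computation, \emph{Ann. of Math.} 60 (1954), 49--139.
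\bibitem{Ha} R.~W.~Hamming, Error detecting and error correcting codes, \emph{Bell System Tech. J.} 29 (1950), 147--160.
\bibitem{Hu} Hu Kuo Ting, On the amount of information, \emph{Theory Probab. Appl.} 7 (1962), 439--447.
\bibitem{LKS} V.~A.~Lazovskiy, V.~B.~Kazantsev and S.~V.~Stasenko, Moment classes in information cohomology: injectivity into functional coefficients, arXiv:2611.41289.
\bibitem{St} L.~J.~Stockmeyer, The set basis problem is NP-complete, IBM Research Report RC-5431, 1975. See also Problem SP7 in M.~R.~Garey and D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{V} J.~P.~Vigneaux, Information structures and their cohomology, \emph{Theory Appl. Categ.} 35 (2020), 1476--1529; arXiv:1709.07807.
\bibitem{Y} R.~W.~Yeung, A new outlook on Shannon's information measures, \emph{IEEE Trans. Inform. Theory} 37 (1991), 466--474.
\end{thebibliography}

\end{document}
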